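# Exact minimax rates of wavelet regression with biased and strong mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constants, the minimax $L^p$ risk ($1\le p\le\infty$) over Besov balls for regression with biased data whose strong mixing coefficients decay at a geometric or stretched exponential rate. It is attained by a multiwavelet estimator which uses neither the smoothness nor $p$. The design density may be unknown and irregular, the weight may approach zero, and a moment of order $\nu>1$ suffices. Under the hypotheses of Kou and Liu (Stat Methods Appl 27:667–688, 2018), our theorem improves their rate by a power of $n$ for every $p>2$, and removes its logarithmic factor for $p\le2$. Without a condition on the joint laws of pairs, dependence has an unavoidable logarithmic cost, and we find its exact order.

**Keywords** Biased regression · Strong mixing · Minimax rate · Heavy tails · Multiwavelet

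**Mathematics Subject Classification** 62G08 · 62G20 · 42C40

## 1 Introduction and preliminary

Regression data are often both selected with unequal probabilities and dependent in time. Wavelet methods adapt to the local regularity of a regression function, and one would like to know how much of their accuracy survives these two effects.

Put $I=[0,1)^d$. We observe $n$ consecutive terms of a strictly stationary sequence $(X_i,Y_i)_{i\in\mathbb Z}$ with marginal density
$$f(x,y)=\omega(x,y)g(x,y)/\mu,\qquad (x,y)\in I\times\mathbb R .$$
Here $\omega>0$ is a known Borel weight, $g$ is the density of a latent pair $(U,V)$, and $\mu=E\omega(U,V)<\infty$. The density of $U$ is denoted by $h$. For a known Borel function $\rho$, the target is
$$r(x)=E(\rho(V)\mid U=x).$$

Chaubey et al. (2013) and Chaubey and Shirazi (2015) study the $L^2$ risk in this model. The closest work is Kou and Liu (2018), who treat $1\le p<\infty$ with $h$ known and $\rho,\omega,1/\omega$ bounded. For $p>2$, their exponent is smaller than the one for independent data in Kou and Liu (2017).

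Several results concern data without selection bias. Tribouley and Viennet (1998) obtain adaptive $L^p$ density estimators under $\beta$-mixing. Gannaz and Wintenberger (2010) reach the independent density rates, up to logarithms, under covariance conditions. For regression under strong mixing, Chesneau (2013) allows unbounded errors under $L^2$ loss, Bertin et al. (2026) give pointwise rates with a smooth unknown design density and bounded pair densities, and Lovas and Tukora (2026) prove deviation bounds under a moment of order greater than one.

In this paper we prove matching upper and lower bounds, logarithms included, both with and without a condition on pairs.

### 1.1 Multiwavelets and Besov spaces

Fix an integer $m\ge1$. Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$ in $I$. Let $\mathcal V_j$ consist of the functions which, on each $Q\in\mathcal D_j$, are polynomials of degree less than $m$ in each variable. These spaces underlie the multiwavelets of Alpert (1993).

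Write an orthonormal basis of $\mathcal V_0$ as a column vector $\varphi$. If $Q\in\mathcal D_j$ has lower corner $x_Q$, put $\varphi_Q(x)=\varphi(2^j(x-x_Q))\mathbf 1_Q(x)$. For $F\in\mathcal V_j$, set $[F]=\sum_{Q\in\mathcal D_j}\sup_Q|F|\,\mathbf 1_Q$. Equivalence of norms in finite dimension gives $\|[F]\|_p\sim\|F\|_p$, uniformly in $j$. Throughout, $\lesssim$ and $\sim$ denote inequality and equivalence up to constants, and $n$ is large.

Let $\Omega_m(r,t)_\pi$ be the $m$-th modulus of smoothness in $L^\pi(I)$. For $0<s<m$ and $1\le\pi,q\le\infty$, define
$$B^s_{\pi,q}(H)=\big\{r:\ \|(2^{js}\Omega_m(r,2^{-j})_\pi)_{j\ge0}\|_{l^q}\le H\big\}.$$

**Lemma 1.1** (Whitney's inequality; see DeVore and Popov 1988) *For $r\in L^\pi(I)$ and $j\ge0$,*
$$\inf_{F\in\mathcal V_j}\|r-F\|_\pi\lesssim\Omega_m(r,2^{-j})_\pi .$$

The decreasing rearrangement of a function $F$ on $I$ is $F^*(u)=\inf\{z\ge0:|\{|F|>z\}|\le u\}$, $0<u<1$. It has the same $L^p$ norms as $F$, and
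$$(F_1+\dots+F_k)^*(u)\le F_1^*(u/k)+\dots+F_k^*(u/k).\tag{1}$$
A family $(z_Q)_{Q\in\mathcal D_j}$ is identified with the step function $\sum_Q z_Q\mathbf 1_Q$.

### 1.2 Problem and main theorem

**Definition 1.1** The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma((X_i,Y_i),i\le0)$ and $A'\in\sigma((X_i,Y_i),i\ge k)$.

Put $R(x,y)=(1+|\rho(y)|)/\omega(x,y)$ and $R_i=R(X_i,Y_i)$. Fix $K\ge1$, $\nu>1$ and $\gamma,c,b>0$. We use the following assumptions.

**A1.** $h(x)\ge\mu/K$ on $I$.

**A2.** $\int (R+R^\nu)(x,y)f(x,y)\,dy\le K$ on $I$.

**A3.** $\alpha(k)\le\gamma\exp(-ck^b)$ for $k\ge1$.

**A4.** $E[R_0R_k\mathbf 1_Q(X_0)\mathbf 1_Q(X_k)]\le K^2|Q|^2$ for all $k\ge1$ and all dyadic cubes $Q$.

**A4′.** $h\equiv1$, and A4 holds with $|\rho|/\omega$ in place of $R$.

Let $\mathcal P_0$ be the class of laws satisfying A1–A3 with $r\in B^s_{\pi,q}(H)$. Let $\mathcal P_1$ and $\mathcal P_2$ be its subclasses satisfying A4 and A4′ respectively.

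**Example 1** Suppose $0<V\le1$, $g$ is bounded and $h$ is bounded below. Length-biased regression, with $\omega(x,y)=\rho(y)=y$, satisfies A1–A2 for every $\nu<2$.

**Example 2** Ordinary regression, with $\omega\equiv1$ and $\rho(y)=y$, satisfies A1–A2 when $h$, $1/h$ and $E(|V|^\nu\mid U)$ are bounded.

Neither example meets the boundedness conditions of Kou and Liu (2018).

Set $\bar\nu=\min\{\nu,2\}$, $\theta=\bar\nu/(\bar\nu-1)$ and $\ell_n=(\ln n)^{1/b}$. Our rates involve two effective sample sizes,
$$N_1=\frac n{D_1},\qquad N_2=\frac n{D_2\ln n},$$
where

| Class | $D_1$ | $D_2$ |
|---|---|---|
| $\mathcal P_1$ or $\mathcal P_2$ | $1$ | $1$ |
| $\mathcal P_0$, $\nu>2$ | $1$ | $\ell_n$ |
| $\mathcal P_0$, $1<\nu\le2$ | $\ell_n$ | $\ell_n$ |

Let $j_0,j_1$ be the largest integers with $2^{j_0(\theta m+d)}\le n$ and $2^{j_1d}\le N_2$. Put
$$\varepsilon_j=(2^{jd}/N_1)^{1/\theta},\qquad \lambda_j=(2^{jd}/N_2)^{1/\theta},\qquad \tau_j(u)=\min\{\lambda_j,\ \varepsilon_j\ln^{1+1/b}(e/u)\}.$$
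Write $\langle x\rangle_T=\max\{-T,\min\{x,T\}\}$. The estimator is built in three steps and uses constants $\kappa_0,\kappa_1,\kappa_2$.

*Local means.* Let $B=\lceil\kappa_0\ell_n\rceil$ and $M=\lfloor n/B\rfloor$. For a function $F(x,y)$ and $Q\in\mathcal D_j$, put $z_Q=|Q|^{-1}E[F(X_1,Y_1)\mathbf 1_Q(X_1)]$ and
$$S_{Q,l}=\sum_{i=(l-1)B+1}^{lB}F(X_i,Y_i)\mathbf 1_Q(X_i),\qquad \bar z_Q(T)=\frac1{MB|Q|}\sum_{l=1}^M\langle S_{Q,l}\rangle_T .$$
With $T_j=n2^{-jd}\varepsilon_j$ and $T_j'=n2^{-jd}\lambda_j/\ln n$, we estimate $z_Q$ by
$$\hat z_Q=\bar z_Q(T'_j)+\big\langle \bar z_Q(T_j)-\bar z_Q(T'_j)\big\rangle_{\kappa_1\lambda_j}.\tag{2}$$

*Projections.* Define
$$G_Q=\frac1{\mu|Q|}\int h\,\varphi_Q\varphi_Q^{\top},\qquad \beta_Q=\frac1{\mu|Q|}\int h\,r\,\varphi_Q,\qquad a_Q=G_Q^{-1}\beta_Q .$$
Then $P_jr=\sum_{Q\in\mathcal D_j}a_Q^\top\varphi_Q$ is the orthogonal projection of $r$ on $\mathcal V_j$ in $L^2(h)$. By A1–A2,
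$$K^{-1}\le h/\mu\le K,\qquad |r|h/\mu\le K,\qquad |r|\le K^2,\qquad \|G_Q^{-1}\|\le K,\qquad |a_Q|\le K^2.\tag{3}$$
The entries of $G_Q$ and $\beta_Q$ have the form $z_Q$, with $F$ an entry of $\sum_Q\varphi_Q\varphi_Q^\top/\omega$ or of $\sum_Q\rho\varphi_Q/\omega$. Thus (2) gives estimates $\hat G_Q$ and $\hat\beta_Q$. In $\mathcal P_2$, where $G_Q=\mu^{-1}\mathrm{Id}$, we use instead $\hat G_Q=\bar z_I(n^{1/\bar\nu})\mathrm{Id}$ with $F=1/\omega$.

Let $\hat a_Q$ be the least norm minimizer of $|\hat G_Qa-\hat\beta_Q|$ over $|a|\le K^2$. Put
$$\hat P_j=\sum_{Q\in\mathcal D_j}\hat a_Q^\top\varphi_Q,\qquad \hat\Delta_j=\hat P_j-\hat P_{j-1}.$$

*Thresholding.* List $\mathcal D_j$ as $Q_1,Q_2,\dots$ so that $x_i=\sup_{Q_i}|\hat\Delta_j|$ is nonincreasing, breaking ties in a fixed order. Define
$$\tilde\Delta_j=\sum_i\mathbf 1\{x_i>\kappa_2\tau_j(i2^{-jd})\}\,\hat\Delta_j\mathbf 1_{Q_i},\qquad \hat r_n=\Big\langle\hat P_{j_0}+\sum_{j=j_0+1}^{j_1}\tilde\Delta_j\Big\rangle_{K^2}.\tag{4}$$

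We call the parameters *dense* if $p<\infty$ and $\pi(\theta s+d)>pd$, *critical* if $p<\infty$ and equality holds, and *sparse* otherwise.

**Main Theorem** *Let $0<s<m$, $H>0$ and $1\le p,\pi,q\le\infty$, with $s>d/\pi$ if $p=\infty$. Put $\sigma=(s-d/\pi)_+$ and*
$$\Psi_n=\begin{cases}N_1^{-\frac{s}{\theta s+d}},&\text{dense case},\\[1mm] N_2^{-\frac s{\theta s+d}}(\ln n)^{\frac1p(1-\frac\pi q)_+},&\text{critical case},\\[1mm] N_2^{-\frac{\sigma+\min\{d,s\pi\}/p}{\theta\sigma+d}},&\text{sparse case}.\end{cases}$$
*Let $\mathcal P$ be one of $\mathcal P_0,\mathcal P_1,\mathcal P_2$.*

*(i) For each $w\ge1$ there are $\kappa_0,\kappa_1,\kappa_2$, depending only on $w,d,m,K,\nu,\gamma,c,b$, such that*
$$\sup_{\mathcal P}E\|\hat r_n-r\|_p^w\lesssim\Psi_n^w .\tag{5}$$

*(ii) Suppose that one of the following holds:*

- *(a) $\nu>2$, $\omega$ depends only on $y$, and $\rho$ is not almost everywhere constant;*
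- *(b) $\nu\le2$, $\omega\equiv1$ and $\rho(y)=y$;*
- *(c) $\nu\le2$, $\omega(x,y)=|y|$ for $y\ne0$, $\rho(y)=y$, and $\mathcal P\ne\mathcal P_2$.*

*If $K\ge K_0(\omega,\rho,\nu)$, then, with the infimum taken over all estimators,*
$$\inf_{\tilde r_n}\sup_{\mathcal P}E\|\tilde r_n-r\|_p^w\gtrsim\Psi_n^w.\tag{6}$$

**Remark 1** Kou and Liu (2018) assume that $h$ is known and bounded below, that $\omega,1/\omega,\rho$ are bounded, that $\rho$ is integrable, and that A3 holds with $b=1$. They also assume that each pair density differs from the product of its marginals by at most a constant $C$.

Replacing $(\omega,g)$ by $(\omega h,g/h)$ preserves $f,\mu,r$ and makes $h\equiv1$. Then A1–A2 hold for every $\nu$ with a suitable $K$. The expectation in A4′ is at most a constant times $|Q|^2(1+C\|\rho\|_1^2)$. Hence their model lies in $\mathcal P_2$ with $\theta=2$.

Taking $w=p$, (5) gives $n^{-sp/(2s+d)}$ in the dense case. In the sparse case with $s>d/\pi$, it gives $(\ln n/n)^{(p\sigma+d)/(2\sigma+d)}$. For $p>2$, their denominators are $2s+2d$ and $2\sigma+2d$. For instance, if $d=s=1$ and $p=\pi=4$, their adaptive bound $n^{-1}\ln^6n$ becomes $n^{-4/3}$. Their restriction $s>d/\pi$ for $\pi<p<\infty$ is also removed.

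**Remark 2** In $\mathcal P_1$ and $\mathcal P_2$, the proof of (6) uses independent data, so dependence costs nothing there. The situation in $\mathcal P_0$ is different. For $b=1$ and $\nu>2$, the minimax uniform rate on a Hölder ball is $(\ln^2n/n)^{s/(2s+d)}$, while the dense rates are unaffected. For $\nu\le2$, the dense rates deteriorate as well.

**Remark 3** For fixed $w$, one estimator satisfies (5) for all $s,\pi,q,H$ and $p$. In $\mathcal P_0$ and $\mathcal P_1$ it needs neither knowledge nor smoothness of $h$. It does use the constants in A1–A3 and the choice of class. We do not claim adaptation to these.

**Remark 4** Several ingredients have earlier sources. The dense, critical and sparse cases come from Donoho et al. (1996); for bounded functions with $s\le d/\pi$, see Goldenshluger and Lepski (2014). Rank-dependent thresholds are studied by Abramovich et al. (2006). Truncated means under low moments appear in Bubeck et al. (2013), and (2) is in the spirit of the combination of confidence intervals in Devroye et al. (2016). The exponent $1/\theta$ occurs for independent regression in Baraud and Maillard (2025).

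## 2 Three propositions

The first two propositions serve the upper bound, and the third serves the lower bound. Constants in this section do not depend on $s,\pi,q,H,p$. At each level we consider a function $F$ with $|F|\lesssim R$; in $\mathcal P_2$ we require $|F|\lesssim|\rho|/\omega$.

**Lemma 2.1** (Davydov 1970) *Let $\nu>2$, and let $\xi,\xi'$ be functions of $(X_0,Y_0)$ and $(X_k,Y_k)$ respectively. Then $|\mathrm{cov}(\xi,\xi')|\lesssim\alpha(k)^{1-2/\nu}\|\xi\|_\nu\|\xi'\|_\nu$.*

The next proposition shows that, for $\nu>2$, dependence can greatly enlarge the variance only on a small proportion of the cubes. The random signs in its proof are borrowed from Rio (2017, Chapter 1).

**Proposition 2.1** *Let $j_0\le j\le j_1$ and $v_Q=E|S_{Q,1}|^{\bar\nu}/(B|Q|)$ for $Q\in\mathcal D_j$. Then*
$$\max_Qv_Q\lesssim D_2^{\bar\nu-1},\qquad v^*(u)\lesssim D_1^{\bar\nu-1}\ln^{1/b}(e/u).$$

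*Proof* Put $\xi_{Q,i}=F(X_i,Y_i)\mathbf 1_Q(X_i)$. By A2, $E|\xi_{Q,i}|^t\lesssim|Q|$ for $1\le t\le\nu$. Minkowski's inequality gives $v_Q\lesssim B^{\bar\nu-1}$. This proves the first bound in $\mathcal P_0$, and the second one there when $\nu\le2$.

Since $\bar\nu/2\le1$,
$$|S_{Q,1}|^{\bar\nu}\le\sum_{i\le B}|\xi_{Q,i}|^{\bar\nu}+\Big(\sum_{i\ne k}|\xi_{Q,i}\xi_{Q,k}|\Big)^{\bar\nu/2}.$$
Under A4 or A4′, Jensen's inequality bounds the expectation by a constant times $B|Q|+(B|Q|)^{\bar\nu}$. As $B|Q|\le1$, we get $v_Q\lesssim1$ in $\mathcal P_1$ and $\mathcal P_2$.

It remains to prove the second bound in $\mathcal P_0$ for $\nu>2$. Let $\mathcal S\subseteq\mathcal D_j$ have total volume $u$. Fix $k\ge0$, and let $s_Q$ be the sign of $\mathrm{cov}(\xi_{Q,0},\xi_{Q,k})$. With independent symmetric signs $\epsilon_Q$,
$$\sum_{Q\in\mathcal S}|\mathrm{cov}(\xi_{Q,0},\xi_{Q,k})|=E_\epsilon\,\mathrm{cov}\Big(\sum_{Q\in\mathcal S}\epsilon_Qs_Q\xi_{Q,0},\ \sum_{Q\in\mathcal S}\epsilon_Q\xi_{Q,k}\Big).$$
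The cubes are disjoint, so each sum on the right has second moment $O(u)$ and $\nu$-th moment $O(1)$. By the Cauchy–Schwarz inequality and Lemma 2.1, the display is $\lesssim\min\{u,e^{-c'k^b}\}$, where $c'=c(1-2/\nu)$.

Splitting at $k=(2\ln(e/u)/c')^{1/b}$, the sum of these bounds over $k$ is $\lesssim u\ln^{1/b}(e/u)$. Since $(ES_{Q,1})^2\lesssim(B|Q|)^2\le B|Q|$, it follows that
$$\sum_{Q\in\mathcal S}|Q|v_Q\lesssim u\ln^{1/b}(e/u).$$
Now let $\mathcal S$ consist of the $i$ cubes with largest $v_Q$. The $i$-th largest value is then $\lesssim\ln^{1/b}(e2^{jd}/i)$, which proves the claim. □

We next compare finitely many coordinates of the block sums with independent copies. The discretization follows the idea of Bradley (1983).

**Lemma 2.2** *Let $y_1,y_2,\dots$ be at most $n$ random vectors in $[-1,1]^k$. Suppose that for each $l$ the strong mixing coefficient between $\sigma(y_1,\dots,y_{l-1})$ and $\sigma(y_l)$ is at most $a<1$. Let $y_l^\circ$ be independent, with $y^\circ_l$ distributed as $y_l$. If $|\Theta|\le1$ and $\Theta$ is $k$-Lipschitz for the maximum norm, then*
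$$\Big|E\Theta\Big(\sum_l y_l\Big)-E\Theta\Big(\sum_l y_l^\circ\Big)\Big|\le C_k\,n\,a^{1/(k+1)}.$$

*Proof* We may assume $a>0$. Round each coordinate towards zero to a multiple of $\eta=a^{1/(k+1)}$. This changes each expectation by at most $kn\eta$.

A rounded vector takes at most $(3/\eta)^k$ values. Summing the mixing inequality over these values, its joint law with its predecessors is within $(3/\eta)^ka$, in total variation, of the product of the two laws. By induction, the law of the rounded sequence is within $n(3/\eta)^ka=3^kn\eta$ of the product of its marginals. □

**Lemma 2.3** (Hall and Heyde 1980, Theorem 2.11) *For martingale differences $d_l$ with filtration $(\mathcal F_l)$ and $k\ge2$,*
$$E\Big|\sum_l d_l\Big|^k\le C_k\Big\{E\Big(\sum_l E(d_l^2\mid\mathcal F_{l-1})\Big)^{k/2}+E\max_l|d_l|^k\Big\}.$$

**Proposition 2.2** *Given $w\ge1$, one can choose $\kappa_0$ and $\kappa_1$ so that, with probability $1-O(n^{-w})$,*
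$$(\hat z-z)^*(u)\lesssim\tau_j(u)\qquad\text{for all } j_0\le j\le j_1,\ 0<u<1.\tag{7}$$
*The same bound holds for the entries of $\hat G_Q-G_Q$ in $\mathcal P_2$.*

*Proof* Fix $j$ and $T$. Put
$$n_j=MB2^{-jd}\sim n2^{-jd},\qquad y_{Q,l}=\langle S_{Q,l}\rangle_T/T,\qquad \Lambda_Q=ME|S_{Q,1}/T|^{\bar\nu}=n_jv_QT^{-\bar\nu}.$$
Because $1<\bar\nu\le2$, both $\sum_lEy_{Q,l}^2$ and $\sum_l|E(y_{Q,l}-S_{Q,l}/T)|$ are at most $\Lambda_Q$. Let $\zeta_Q^{\rm odd}$ and $\zeta^{\rm even}_Q$ be the sums of $y_{Q,l}-Ey_{Q,l}$ over odd and even $l$. Then
$$|\bar z_Q(T)-z_Q|\le\frac T{n_j}\big(\Lambda_Q+|\zeta^{\rm odd}_Q|+|\zeta^{\rm even}_Q|\big).\tag{8}$$

Fix a parity and drop it from the notation. Lemma 2.2 applies to these blocks with $a=\alpha(B)$. Let $\zeta^\circ$ be formed from independent copies $y_l^\circ$ of the vectors $y_l=(y_{Q,l})_Q$.

The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $Ee^{\pm\zeta_Q^\circ}\le e^{\Lambda_Q}$. Hence, with $\chi(x)=\min\{1,x_+\}\le e^x$,
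$$E\chi(|\zeta^\circ_Q|-\Lambda_Q-t)\le2e^{-t}.\tag{9}$$
Choose an even $k$ with $2^{-j_0dk/8}\lesssim n^{-w-1}$. Then use A3 to choose $\kappa_0$ with $\alpha(B)^{1/(k+1)}\lesssim n^{-w-2-k}$.

*Step 1: $T=T'_j$.* Since $\bar\nu/\theta=\bar\nu-1$, Proposition 2.1 gives $\Lambda_Q\le v_QD_2^{1-\bar\nu}\ln n\lesssim\ln n$. By (9) and the one-dimensional case of Lemma 2.2,
$$P\big(|\zeta_Q|\ge\Lambda_Q+(w+1)\ln n+1\big)\lesssim n^{-w-1}.$$
All levels together contain $O(n)$ cubes. By (8), for $\kappa_1$ large and with probability $1-O(n^{-w})$, every cube satisfies $|\bar z_Q(T'_j)-z_Q|\le\kappa_1\lambda_j$. On this event, $\hat z_Q$ is the projection of $\bar z_Q(T_j)$ on an interval containing $z_Q$. Therefore
$$|\hat z_Q-z_Q|\le\min\{2\kappa_1\lambda_j,\ |\bar z_Q(T_j)-z_Q|\}.\tag{10}$$

*Step 2: $T=T_j$.* Now $\Lambda_Q\le v_QD_1^{1-\bar\nu}$. Thus $\Lambda^*(u)\lesssim\ln^{1/b}(e/u)$, and in particular $\sum_Q\Lambda_Q\lesssim2^{jd}$. For an integer $1\le t\le\ln n$, put
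$$\Phi_t=2^{-jd}\sum_Q\chi(|\zeta_Q|-\Lambda_Q-t).$$
Its independent version $\Phi^\circ_t$ has mean at most $2e^{-t}$ by (9).

A block visits at most $B$ cubes, so $|y_l|_1\le B$ and $|y_l|_1^2\le B\sum_Qy_{Q,l}^2$. The Doob martingale differences of $\Phi_t^\circ$ satisfy $|d_l|\le2^{-jd}(|y_l^\circ|_1+E|y_l|_1)$. Hence $|d_l|\le2B2^{-jd}$, and their conditional variances sum to at most
$$4B2^{-2jd}\sum_Q\Lambda_Q\lesssim B2^{-jd}.$$
Lemma 2.3 yields $E(\Phi^\circ_t-E\Phi^\circ_t)^k\lesssim(B2^{-jd})^{k/2}$.

Next, $(\Phi_t-E\Phi_t^\circ)^k$ is the average, over all $k$-tuples of cubes, of
$$\prod_{i=1}^k\big\{\chi(|\zeta_{Q_i}|-\Lambda_{Q_i}-t)-E\Phi^\circ_t\big\}.$$
Each product is bounded by one and is a $k$-Lipschitz function of $k$ coordinates. Apply Lemma 2.2 to each product, and then Markov's inequality. Since $B\le2^{j_0d/4}$,
$$P\big(\Phi_t>2e^{-t}+2^{-jd/4}\big)\lesssim(B2^{-jd/2})^{k/2}+n^{1+k/4}\alpha(B)^{1/(k+1)}\lesssim n^{-w-1}.$$
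So, with probability $1-O(n^{-w})$, we have $\Phi_t\le2e^{-t}+2^{-jd/4}$ for all $j,t$ and both parities.

*Step 3.* Work on the events of Steps 1 and 2. If $u\ge6\cdot2^{-jd/4}$, take $t=\lceil\ln(12/u)\rceil\le\ln n$. For each parity, the set $\{|\zeta|\ge\Lambda+t+1\}$ has measure at most $u/3$. So does the set $\{\Lambda>\Lambda^*(u/3)\}$. Outside these three sets, (8) gives
$$|\bar z(T_j)-z|\lesssim\varepsilon_j\ln^{1+1/b}(e/u).$$
Together with (10), this proves (7) for such $u$.

If $u<6\cdot2^{-jd/4}$, then $\ln(e/u)\gtrsim\ln n$. Since $\lambda_j\le\varepsilon_j(\ln n)^{1+1/b}$, we have $\tau_j(u)\sim\lambda_j$, and (10) suffices.

Finally, apply the argument of Step 1 to $Q=I$, $F=1/\omega$ and $T=n^{1/\bar\nu}$. Minkowski's inequality gives $\Lambda_I\lesssim B$. The error in estimating $1/\mu$ is therefore $\lesssim n^{-1/\theta}(B+\ln n)\lesssim\varepsilon_{j_0}\le\tau_j(u)$, with the required probability. □

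The last proposition constructs sequences which repeat their rare values. Processes that linger in rare states are a classical source of counterexamples under mixing (Doukhan et al. 1994). We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 2.3** *Let a family of densities on $I\times\mathbb R$ agree outside a Borel set $\mathcal E$, whose common probability is $a\in(0,1/2]$. Let $1\le D\le n$ be an integer. For each member $f$ there is a strictly stationary sequence with marginal $f$ such that $\alpha(k)\le a$ for $1\le k<D$ and $\alpha(k)=0$ for $k\ge D$. The laws of $n$ consecutive terms satisfy*
$$\mathrm{KL}(P_f^{(n)},P_{f'}^{(n)})\le\frac{4n}D\,\mathrm{KL}(f,f').$$

*Proof* Define $a'$ by $1-(1-a')^D=a$, so that $a'\le2a/D$. Mark each integer independently with probability $a'$. Attach to each marked integer an independent value with law $f(\cdot\mid\mathcal E)$.

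At time $i$, output the value attached to the latest marked integer in $(i-D,i]$. If there is none, output a fresh independent value with law $f(\cdot\mid\mathcal E^c)$. This sequence is stationary, has marginal $f$, and has $\alpha(k)=0$ for $k\ge D$.

Deleting the marks at times $i\le0$ makes the outputs at positive times independent of the past. It changes these outputs with probability at most $a$. Hence $\alpha(k)\le a$.

The sample is a fixed function of the fresh values, whose law does not depend on $f$, and of the marks and attached values at $n+D-1$ times. Its divergence is thus at most
$$(n+D-1)\,a'\,\mathrm{KL}\big(f(\cdot\mid\mathcal E),f'(\cdot\mid\mathcal E)\big)=(n+D-1)\frac{a'}a\,\mathrm{KL}(f,f').\qquad\square$$

## 3 Proof of main theorem

We treat the two parts separately.

**Theorem 3.1** *Under the conditions of part (i), the estimator (4) satisfies (5).*

*Proof* Put $\Delta_j=P_jr-P_{j-1}r$. By (3), the projections satisfy $|P_jF|\lesssim|Q|^{-1}\int_Q|F|$ on each $Q\in\mathcal D_j$. They are therefore uniformly bounded on every $L^\pi$, and they reproduce $\mathcal V_j$. Lemma 1.1 shows that $P_jr\to r$ in $L^\pi$ and that
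$$\big\|(2^{js}\|\Delta_j\|_\pi)_j\big\|_{l^q}\lesssim1,\qquad \|\Delta_j\|_\infty\lesssim\min\{1,2^{jd/\pi}\|\Delta_j\|_\pi\}\lesssim2^{-j\sigma}.\tag{11}$$

The definitions of the three cases give $\Psi_n\gtrsim n^{-s/(\theta s+d)}$. As $|\hat r_n-r|\le2K^2$, an event of probability $O(n^{-w})$ contributes $O(\Psi_n^w)$ to the risk. We may thus assume that (7) holds for every entry of $\hat G_Q$ and $\hat\beta_Q$, and prove $\|\hat r_n-r\|_p\lesssim\Psi_n$.

*The error at one level.* The definition of $\hat a_Q$ gives $|\hat G_Q\hat a_Q-\hat\beta_Q|\le|\hat G_Qa_Q-\hat\beta_Q|$. With (3), this implies
$$|\hat a_Q-a_Q|\le2K\big(K^2\|\hat G_Q-G_Q\|+|\hat\beta_Q-\beta_Q|\big).$$
Note that $\tau_{j-1}\le\tau_j$, and that $\tau_j(u/k)\lesssim\tau_j(u)$ for fixed $k$. By (1) and (7),
$$\|\hat P_{j_0}-P_{j_0}r\|_\infty\lesssim\lambda_{j_0},\qquad[\hat\Delta_j-\Delta_j]^*(u/2)\le C_1\tau_j(u),\tag{12}$$
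where $C_1$ does not depend on $s,\pi,q,H,p$. Take $\kappa_2=2C_1$.

Let $(i-1)2^{-jd}<u<i2^{-jd}$, so that $[\hat\Delta_j]^*(u)=x_i$. Apply (1) and (12) at $u'\in(u,i2^{-jd})$, and let $u'$ increase to $i2^{-jd}$. This gives
$$x_i\le[\Delta_j]^*(u/2)+C_1\tau_j(i2^{-jd}).$$
If $Q_i$ is kept, then $x_i\le2[\Delta_j]^*(u/2)$. If it is discarded, then $x_i\le\kappa_2\tau_j(u)$. Consequently, for all $1\le t\le\infty$,
$$\|\tilde\Delta_j\|_t\lesssim\|\Delta_j\|_t,\qquad \|\tilde\Delta_j-\hat\Delta_j\|_t\lesssim\|\tau_j\|_t.$$
Put $F_j=\tilde\Delta_j-\Delta_j$. Using (12) again, we obtain for $j_0<j\le j_1$
$$\|F_j\|_t\lesssim\|\Delta_j\|_t\ \ (t\le\infty),\qquad\|F_j\|_\infty\lesssim\lambda_j,\qquad\|F_j\|_t\le C_t\varepsilon_j\ \ (t<\infty).\tag{13}$$
For $j>j_1$ put $F_j=-\Delta_j$. The first two bounds remain true, because $\lambda_j\ge1$.

Since $s<m$, we have $\lambda_{j_0}\lesssim\Psi_n$. The clipping in (4) cannot increase the error. It remains to bound $\|\sum_{j>j_0}F_j\|_p$.

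*Dense case.* Here $\min\{1,\pi/p\}>d/(\theta s+d)$. By (11) and interpolation,
$$\sum_{j>j_1}\|F_j\|_p\lesssim N_2^{-\frac sd\min\{1,\pi/p\}}\lesssim\Psi_n.\tag{14}$$
Choose $2^{j_*}\sim N_1^{1/(\theta s+d)}$, so that $\varepsilon_{j_*}\sim2^{-j_*s}\sim\Psi_n$. By (13), the levels $j\le j_*$ contribute $O(\varepsilon_{j_*})$. If $\pi\ge p$, the remaining levels contribute $O(2^{-j_*s})$.

If $\pi<p$, take $t>p$ and define $\eta$ by $1/p=\eta/\pi+(1-\eta)/t$. As $t\to\infty$, $\eta\to\pi/p$. We can thus fix a finite $t$ with $\eta>d/(\theta s+d)$. Interpolation in (13) gives $\|F_j\|_p\lesssim2^{-js\eta}\varepsilon_j^{1-\eta}$ for $j\le j_1$. This bound decreases geometrically and is of order $\Psi_n$ at $j_*$.

*Sparse case.* Put $\eta=\pi/p$, with $\eta=0$ if $p=\infty$. Then $\eta<d/(\theta s+d)$, and (11) and (13) give
$$\|F_j\|_p\lesssim2^{-js\eta}\min\{\lambda_j,2^{-j\sigma}\}^{1-\eta}.$$
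This bound increases geometrically up to the level $2^{j^*}\sim N_2^{1/(\theta\sigma+d)}$. From there on it is of order $2^{-j(\sigma+\min\{d,s\pi\}/p)}$, which decreases geometrically. Its sum is therefore $O(\Psi_n)$.

*Critical case.* Now $\pi<p$ and $s\pi\theta=d(p-\pi)$, and (14) still holds. For the other levels we use a pointwise argument, in the spirit of the Temlyakov property in Kerkyacharian and Picard (2000). Put
$$Z(x)=\sum_{j_0<j\le j_1}\lambda_j^{p-\pi}|F_j(x)|^\pi.$$
Then $|F_j|\lesssim\min\{\lambda_j,Z^{1/\pi}\lambda_j^{1-p/\pi}\}$. Splitting the levels according to whether $\lambda_j\le Z^{1/p}$ gives $\sum_{j_0<j\le j_1}|F_j|\lesssim Z^{1/p}$. By (11), (13) and Hölder's inequality,
$$\int_IZ\lesssim N_2^{-(p-\pi)/\theta}\sum_{j_0<j\le j_1}(2^{js}\|\Delta_j\|_\pi)^\pi\lesssim N_2^{-(p-\pi)/\theta}(\ln n)^{(1-\pi/q)_+}.$$
The last expression is $\Psi_n^p$, because $(p-\pi)/\theta=ps/(\theta s+d)$. □

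**Theorem 3.2** *Under the conditions of part (ii), the bound (6) holds.*

*Proof* By Jensen's inequality it suffices to take $w=1$.

*Step 1: perturbations in $y$.* We find a constant $r_0$ and, for $0<\delta\le1/4$, a density $g_\delta$ and a function $k_\delta$ on $\mathbb R$ such that $|k_\delta|\le g_\delta/2$ and
$$\int\rho g_\delta=r_0,\qquad\int\omega g_\delta\sim1,\qquad\int(R+R^\nu)\omega g_\delta\lesssim1,\tag{15}$$
$$\Big|\int(\rho-r_0)k_\delta\Big|\sim\delta,\qquad\int\omega k_\delta^2/g_\delta\lesssim\delta^\theta.\tag{16}$$
When $\nu\le2$ we also require
$$\int_{\{k_\delta\ne0\}}\omega g_\delta\lesssim\delta^\theta.\tag{17}$$

In case (a), choose two disjoint sets of finite positive measure on which $\rho,\omega,1/\omega$ are bounded and over which $\rho$ has different averages. Let $u_\pm$ be their uniform densities, and take
$$g_\delta=(u_++u_-)/2,\qquad k_\delta=\delta(u_+-u_-).$$

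In case (b), let $u_0$ be uniform on $[-1,1]$ and $u_\pm$ uniform on $\pm[\delta^{1-\theta},2\delta^{1-\theta}]$. Take $r_0=0$ and
$$g_\delta=(1-2\delta^\theta)u_0+\delta^\theta(u_++u_-),\qquad k_\delta=\delta^\theta(u_+-u_-)/2.$$

In case (c), let $u_1$ be uniform on $[\delta^{\theta-1},2\delta^{\theta-1}]$. Let $u_2$ be uniform on the unit interval centred at $(2-\frac32\delta^\theta)/(1-\delta)\in[2,3]$. Take $r_0=2$ and
$$g_\delta=\delta u_1+(1-\delta)u_2,\qquad k_\delta=\delta u_1/2.$$

Direct integration verifies (15)–(17). In cases (b) and (c), the moment bound uses $(\theta-1)(\nu-1)=1$.

*Step 2: locations.* We use a set $\mathcal J$ of $J$ levels. At level $j\in\mathcal J$ we take $\Gamma_j$ groups, each consisting of $L$ cubes from $\mathcal D_j$. Write $\upsilon_j=\Gamma_j2^{-jd}$. Put $t_j=\varepsilon_j$ in the dense case and $t_j=\lambda_j$ otherwise.

- *Dense case.* Use the largest $j$ with $2^{j(\theta s+d)}\le N_1$, with $L=16$ and $\Gamma_j=\lfloor2^{jd}/16\rfloor$.
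- *Sparse case.* Use the largest $j$ with $2^{j(\theta\sigma+d)}\le N_2$, with $\Gamma_j=\lceil2^{j(d-s\pi)_+}\rceil$. Then $t_j\sim2^{-j\sigma}$ and $\upsilon_j\sim2^{-j\min\{d,s\pi\}}$.
- *Critical case.* Consider the levels with $N_2^{1+\eta'}\le2^{j(\theta s+d)}\le N_2^{1+2\eta'}$. Use all of them if $q>\pi$, and one of them otherwise. Put $\Gamma_j=\lceil2^{jd}J^{-\pi/q}(2^{js}t_j)^{-\pi}\rceil$. Here $N_2^{\eta'/\theta}\le2^{js}t_j\le N_2^{2\eta'/\theta}$. Fix $\eta'>0$ so small that $t_j\le1$ and the number inside the ceiling tends to infinity uniformly in $j$.

In every case $t_j\le1$, and substitution gives
$$\big\|(2^{js}t_j\upsilon_j^{1/\pi})_{j\in\mathcal J}\big\|_{l^q}\lesssim1,\qquad\big\|(t_j\upsilon_j^{1/p})_{j\in\mathcal J}\big\|_{l^p}\sim\Psi_n.\tag{18}$$
In the last two cases, $\sum_j\upsilon_j\lesssim n^{-2\eta}$ for some $\eta>0$. We then take $L=\lceil n^\eta\rceil$, so the total volume of the cubes is $O(n^{-\eta})$. In all cases the total volume is at most one. The cubes can therefore be placed disjointly in $I$, starting with the largest.

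*Step 3: hypotheses.* Let $\delta_j=c_0t_j$, with $0<c_0\le1/4$ to be chosen. Put $\delta(x)=\delta_j$ on the cubes placed at level $j$, and $\delta(x)=1/4$ elsewhere. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$.

A selection $\xi$ picks one cube from each group. Let $\psi_\xi$ be the sum of $\psi(2^j(\cdot-x_Q))$ over the selected cubes, and set
$$g^\xi(x,y)=g_{\delta(x)}(y)+\psi_\xi(x)k_{\delta(x)}(y).$$
Since $\int\psi=0$, this is a density, and $\mu\sim1$ does not depend on $\xi$. Its first marginal lies in $[1/2,3/2]$, and equals one in cases (a) and (b). By (15), A1–A2 hold for $K\ge K_0$. The regression function is
$$r^\xi(x)=r_0+\frac{\psi_\xi(x)\int(\rho-r_0)k_{\delta(x)}}{1+\psi_\xi(x)\int k_{\delta(x)}}.\tag{19}$$

The level $j$ part of $r^\xi-r_0$ consists of $\Gamma_j$ disjoint smooth bumps. Their derivatives of order $i\le m$ are $O(\delta_j2^{ij})$. Its $m$-th modulus in $L^\pi$ at step $u$ is thus $\lesssim\min\{1,(2^ju)^m\}\delta_j\upsilon_j^{1/\pi}$. Since $0<s<m$, Young's convolution inequality and (18) give $r^\xi\in B^s_{\pi,q}(H)$ for small $c_0$.

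Let $f^\xi=\omega g^\xi/\mu$. If $\xi$ and $\xi'$ differ in only one group, of level $j$, then (16) gives
$$\mathrm{KL}(f^\xi,f^{\xi'})\le\int\frac{(f^\xi-f^{\xi'})^2}{f^{\xi'}}\lesssim2^{-jd}\delta_j^\theta=\frac{c_0^\theta}{N_i},$$
where $i=1$ in the dense case and $i=2$ otherwise.

*Step 4: dependence.* If $D_i=1$, take independent observations. They satisfy A3, and A4 follows from A2. In cases (a) and (b) they also satisfy A4′.

If $D_i=\ell_n$, the class is $\mathcal P_0$, and we use Proposition 2.3. Let $A$ be the union of all the placed cubes. Outside the dense case, take $\mathcal E=A\times\mathbb R$. In the dense case we have $\nu\le2$, and we take $\mathcal E=A\times\{k_{\delta_j}\ne0\}$.

The densities $f^\xi$ agree outside $\mathcal E$. By Step 2 or (17), its probability is $a\lesssim n^{-\eta}$ for some $\eta>0$ independent of $c_0$. Take
$$D=\big\lceil(\eta\ln n/(2c))^{1/b}\big\rceil\sim\ell_n.$$
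For $k<D$ and large $n$, we have $\gamma e^{-ck^b}\ge\gamma n^{-\eta/2}\ge a$. Hence A3 holds.

In both constructions, two selections differing in one group give sample laws with divergence $\lesssim c_0^\theta n/(D_iN_i)$. This is $O(c_0^\theta)$ in the dense case and $O(c_0^\theta\ln n)$ otherwise. For small $c_0$ it is at most $(\ln L)/4$.

*Step 5: testing.* Fano's inequality (see Tsybakov 2009) states that a test between $L$ laws with pairwise divergences at most $\kappa$ has average error at least $1-(\kappa+\ln2)/\ln L$.

Draw $\xi$ uniformly. Given an estimator $\tilde r_n$, decode each group by minimum $L^p$ distance on the union of its cubes. Conditionally on the choices in the other groups, the decoding fails with probability at least $1/2$, because $L\ge16$.

By (16) and (19), a failure in a group of level $j$ forces an $L^p$ error $\gtrsim\delta_j2^{-jd/p}$ on that group. For $p=\infty$, this and (18) finish the proof.

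For $p<\infty$, let $W$ be the sum of $\delta_j^p2^{-jd}$ over the wrongly decoded groups, and let $W_0=\sum_j\delta_j^p\upsilon_j$. Then $0\le W\le W_0$ and $EW\ge W_0/2$. By (18), the Bayes risk satisfies
$$E\|\tilde r_n-r^\xi\|_p\gtrsim EW^{1/p}\ge W_0^{1/p-1}EW\ge\tfrac12W_0^{1/p}\sim\Psi_n.\qquad\square$$
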